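# Near-Optimal Control in One Trial: The Exact Order of the Number of Suboptimal Steps for Unknown Lipschitz Systems with at Least Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study receding-horizon control of an unknown continuous-time system along a single trajectory. The vector field is Lipschitz in an $n$-dimensional state confined to a box, and polynomial in the input. The cost is Lipschitz, the horizon and sampling period are fixed, and the state and its derivative are sampled with bounded noise. In this setting, Djeumou and Topcu bound the suboptimality by widths of reachable sets, which need not tend to zero. We give a controller whose plan is certified to be $\varepsilon$-optimal at all but $O(\varepsilon^{-(n+\rho-1/2)})$ steps, whenever $\varepsilon$ exceeds a constant multiple of the noise level. Here $\rho$ is the rank of the exponent vectors of the input monomials; for control-affine systems it is the number of inputs. The controller needs no resets, controllability or excitation assumption, but it solves its planning problem globally. For $n\ge3$, we prove a matching worst-case lower bound for all controllers, even randomized ones with exact measurements. Finally, one additional sample per period, at a time chosen by the controller, reduces the count to $O(\varepsilon^{-n}\log(1/\varepsilon))$.

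## 1. Introduction

A controller that learns during its only trial pays for information with bad decisions. A useful guarantee should say how good the current decision is, and how many bad decisions the whole trial can contain.

Djeumou and Topcu [1] address the first question for Lipschitz dynamics that are polynomial in the input. Their main theorem compares the optimal cost $C_j^\star$ of the $N$-step problem at step $j$ with a data-driven estimate $\hat C_j$:

$$
|C_j^\star-\hat C_j|\le L_c\Big(\operatorname{diam}\mathcal R_{\mathcal U}^{j+N+1}+2\sum_{q=j+1}^{j+N}\operatorname{diam}\mathcal R_{\mathcal U}^{q}\Big).\tag{1}
$$

Here $L_c$ is the Lipschitz constant of the cost, and the box $\mathcal R^q_{\mathcal U}$ contains the states reachable at step $q$ under *all* inputs. The right side therefore need not become small. If $\dot x=u\in[-1,1]$ near the current state and the sampling period is $\Delta t$, it is at least $2L_c\Delta t$ however many data are available.

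We replace (1) by a certificate that uses the reachable sets of one plan. We then prove that this certificate exceeds $\varepsilon$ at only $O(\varepsilon^{-\kappa})$ steps of an arbitrarily long trial, provided $\varepsilon$ is at least a constant multiple of the noise level (Theorem 2). The exponent is

$$
\kappa=n+\rho-\tfrac12,
$$

where $n$ is the state dimension and $\rho$ is the rank of the exponent vectors of the input monomials. Thus $\rho$ is at most the number $m$ of inputs.

The half comes from the geometry of flows. The sampled dynamics are only Lipschitz across trajectories, but they have a Lipschitz derivative along them. One observed transition therefore gives predictions of accuracy $\varepsilon$ on a tube of width $\varepsilon$ and length $\sqrt\varepsilon$.

For $n\ge3$, no controller has a smaller worst-case exponent (Theorem 3). This holds for every list of monomials, horizon and sampling period. One might expect the exponent $n$, since the unknowns are finitely many functions of $n$ variables. The obstruction is the motion between samples, and one additional, well-timed sample per period does attain the exponent $n$ up to a logarithm (Theorem 4).

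**Related Work.** A one-step predecessor of (1) for control-affine systems appears in [2]. Khattabi, Tacchi-Bénard and Olaru [3] compute lower bounds on the optimal cost when the input matrix is unknown and Lipschitz. They prove convergence for datasets that become dense and exciting, which a single trajectory need not supply. Vinod, Israel and Topcu [4] bound the number of $\varepsilon$-suboptimal steps by $O(\varepsilon^{-(n+m)/2})$ for one-step problems. They need an objective with a Lipschitz gradient and an exact oracle for that gradient, neither of which is available here.

Counting suboptimal steps is the criterion of Kakade [5]. Bernstein and Shimkin [6] and Yang, Ni and Wang [7] analyze deterministic Lipschitz systems in discrete time through covering arguments. Their objectives differ from ours. Applied to our problem, one exploration per cell of the state–input space gives $O(\varepsilon^{-(n+m)})$, which Theorem 2 improves for every $n$ and $m$. Treven et al. [8] study how measurement times affect regret in episodic continuous-time learning. To our knowledge, neither the upper nor the lower bound with exponent $\kappa$ was known.

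We borrow three ideas. The alternative between exploiting and reaching an unknown state–input pair comes from E³ and R-max [9, 10]. The lower bound erases intermediate results as in Bennett's reversible computation [11]. Theorem 4 uses the basis exchange of Awerbuch and Kleinberg [12].

## 2. Background

**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\mathbb B(z,r)$ for a closed ball, and $t_+=\max(t,0)$.

**Lipschitz Extension.** A real Lipschitz function on a subset of $\mathbb R^k$ extends to $\mathbb R^k$ with the same Lipschitz constant [13]. Truncation also preserves its supremum norm. We extend vector-valued functions componentwise.

**Covering Polynomial Images.** We use the following case of the covering bound for semialgebraic sets [14, Chapter 5]; see also [15, Theorem 2.6 and Lemma 2.15].

**Fact 1.** *Let $F:\mathbb R^m\to\mathbb R^k$ be a polynomial map of degree at most $D$ whose Jacobian has rank at most $\rho$ everywhere. For $0<r\le R$, the set $F(\mathbb R^m)\cap\mathbb B(0,R)$ is covered by at most $C(R/r)^\rho$ sets of diameter at most $r$, where $C$ depends only on $m,k,D$.*

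## 3. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact boxes with nonempty interior. As in [1], the dynamics are

$$
\dot x=h(x,u)=f(x)+\sum_{p=1}^d g_p(x)\phi_p(u),\qquad \phi_p(u)=u_1^{\alpha^p_1}\cdots u_m^{\alpha^p_m}.\tag{2}
$$

The exponent vectors $\alpha^1,\dots,\alpha^d\in\mathbb N^m$ are known, distinct and nonzero. Their rank is $\rho\ge1$. We write $\phi=(\phi_1,\dots,\phi_d)$ and $\psi=(1,\phi)$.

**Assumption 1 (Lipschitz systems).** *The unknown functions $f,g_p$ are $L$-Lipschitz and bounded by $M$ on $\mathcal X$, for known $L,M>0$. Trajectories starting in $\mathcal X$ stay in $\mathcal X$.*

Let $\mathcal H$ be the class of such systems. We rescale time so that $\Delta t=1$. At step $j=0,1,\dots$, the controller receives $\tilde x^j$, chooses an input $u^j$ to hold on $[j,j+1)$, and receives a derivative measurement $\tilde p^j$. The errors may be adversarial, subject to

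$$
|\tilde x^j-x^j|\le\eta,\qquad|\tilde p^j-h(x^j,u^j)|\le\bar\eta .
$$

The known cost $c$ is $L_c$-Lipschitz on $\mathcal X\times\mathcal U\times\mathcal X$, with $L_c>0$. Let $\Phi(x,u)$ be the time-one map of (2), and fix $N\ge0$. A *plan* $\mathbf u=(u^j,\dots,u^{j+N})$ has cost

$$
J_j(\mathbf u)=\sum_{q=j}^{j+N}c(x^q,u^q,x^{q+1}),\qquad x^{q+1}=\Phi(x^q,u^q),
$$

starting from the true state $x^j$. The optimal cost and the loss of the applied input are

$$
C_j^\star=\min_{\mathbf u}J_j(\mathbf u),\qquad
\Delta_j=\min\{J_j(\mathbf u):\mathbf u\text{ begins with the applied input}\}-C_j^\star .
$$

**Problem 1.** *Given $\varepsilon>0$, minimize the worst-case number of steps of one trial at which $\Delta_j>\varepsilon$, and certify the plans used at the other steps.*

Constants $C,C_0,C_1,\dots$ depend only on $\mathcal X,\mathcal U$, the exponents, $L,M,L_c,\Delta t$ and $N$. The value of $C$ may change between occurrences. We extend $f,g_p$ to $\mathbb R^n$ by projecting onto $\mathcal X$. There is then a known $\Lambda\ge1$ such that $h$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz in $x$, and satisfies

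$$
|h(x',u)-h(x',u')|\le|h(x,u)-h(x,u')|+\Lambda|x-x'|\,|\phi(u)-\phi(u')|.\tag{3}
$$

## 4. Reachable Set Over-Approximation via Recorded Transitions

In this section, we show how far one observed transition can be extrapolated and how many transitions can be new. We then build over-approximations that are either tight or lead to new data.

Fix a resolution $r\in(0,1]$ with $\eta,\bar\eta\le r$. Partition $\mathbb R^n$ into half-open cubes of diameter $r$, called *cells*.

**Calibration.** Distinct monomials are linearly independent on $\mathcal U$. Hence there are inputs $b^0,\dots,b^d$ and bounded functions $\lambda_l$ with $\psi(u)=\sum_l\lambda_l(u)\psi(b^l)$. A cell $A$ is *calibrated* once each $b^l$ has been applied at a measured state in $A$. Let $\tilde p_l$ be the first derivative so measured for $b^l$, and put $\hat h_A(u)=\sum_l\lambda_l(u)\tilde p_l$. Since $h(x,u)$ is linear in $\psi(u)$,

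$$
|\hat h_A(u)-h(x,u)|\le Cr\qquad(x\in A,\ u\in\mathcal U).\tag{4}
$$

**Records.** Suppose $\tilde x^q$ lies in a calibrated cell $A$ and $u^{q+1}=u^q$. These two steps provide a *record*

$$
(x_i,u_i,p_i,x_i^+,p_i^+)=(\tilde x^q,u^q,\tilde p^q,\tilde x^{q+1},\tilde p^{q+1}).
$$

Put $\hat h_i=\hat h_A$ and $v_i=|p_i|+r$. The discrepancy of a pair $(z,u)$ from this record is

$$
D_i(z,u)=\min_{|\tau|\le\sqrt{r/v_i}}|z-x_i-\tau p_i|+|\hat h_i(u)-\hat h_i(u_i)|+v_i|\phi(u)-\phi(u_i)| .
$$

**Lemma 1 (Prediction along the flow).** *If $\tau$ attains the minimum above, then*

$$
|\Phi(z,u)-x_i^+-\tau p_i^+|\le C\big(r+D_i(z,u)\big).
$$

**Lemma 2 (Number of records).** *There are constants $K,C$ such that every sequence of records with $D_i(x_k,u_k)>Kr$ for all $i<k$ has at most $Cr^{-\kappa}$ terms.*

All proofs are in the supplementary material. In Lemma 2, a record of speed $v$ serves about $\sqrt{v/r}$ cells. Slow records serve fewer cells, but only about $(v/r)^\rho$ inputs are distinguishable at that speed.

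Call $(z,u)$ *known* if $D_i(z,u)\le Kr$ for some stored record. For a known pair, Lemma 1 gives a prediction $\hat\Phi(z,u)$ with error at most $C_1r$. Define

$$
r_0=r,\qquad r_{k+1}=e^\Lambda(2r_k+r)+C_1r .
$$

Given a plan $\mathbf u$ at step $j$, start from $z^j=\tilde x^j$. For $q=j,\dots,j+N$, look for $z\in\mathbb B(z^q,r_{q-j}+r)$ such that $(z,u^q)$ is known. If one exists, set $z^{q+1}=\hat\Phi(z,u^q)$. Otherwise, stop.

Put $\mathcal R^j(\mathbf u)=\mathcal X\cap\mathbb B(\tilde x^j,\eta)$. For $q>j$, put $\mathcal R^q(\mathbf u)=\mathcal X\cap\mathbb B(z^q,r_{q-j})$ if $z^q$ is defined, and $\mathcal R^q(\mathbf u)=\mathcal X$ otherwise.

**Theorem 1 (Tight or informative over-approximation).** *Under the plan $\mathbf u$, the true state $x^q$ lies in $\mathcal R^q(\mathbf u)$ for $j\le q\le j+N+1$. Moreover, at least one of the following holds.*

1. *All these sets have diameter at most $2r_{N+1}$.*
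2. *Executing $\mathbf u$ produces, for every admissible noise, a pair $(\tilde x^q,u^q)$ with $q\le j+N$ that is not known.*

**Remark 1 (Side information).** The sets $\mathcal R^q(\mathbf u)$ may be intersected with any other valid over-approximations, including those derived from side information in [1]. Theorems 1, 2 and 4 remain true, with the same proofs.

## 5. Approximate Optimal Control

In this section, we define the controller, bound its number of suboptimal steps, and show that the bound has the right order for $n\ge3$.

**Planning.** Let $\underline J_j(\mathbf u)$ and $\overline J_j(\mathbf u)$ be the infimum and supremum of $\sum_q c(y^q,u^q,y^{q+1})$ over $y^q\in\mathcal R^q(\mathbf u)$. Fix a tolerance $\varepsilon_{\rm tol}\in(0,r]$, as small as desired. At every step, the controller computes a value $\hat C_j$, a plan $\hat{\mathbf u}_j$ and a certificate $B_j$ such that

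$$
\hat C_j=\inf_{\mathbf u}\underline J_j(\mathbf u),\qquad
\underline J_j(\hat{\mathbf u}_j)\le\hat C_j+\varepsilon_{\rm tol},\qquad
B_j=\overline J_j(\hat{\mathbf u}_j)-\hat C_j .
$$

**Algorithm 1.** Start with no data. At each step $j$ at which no excursion is in progress:

1. If $B_j\le\varepsilon$, apply the first input of $\hat{\mathbf u}_j$.
2. Otherwise, begin an *excursion*. Follow $\hat{\mathbf u}_j$ until the first step $q$ at which the measured state and the planned input do not form a known pair.
   - If the cell of $\tilde x^q$ is not calibrated, apply one of its missing inputs $b^l$ and end the excursion.
   - If it is calibrated, hold the planned input for two periods, store the resulting record and end the excursion.

**Theorem 2 (Suboptimality bound).** *There are constants $C_0,C$ with the following property. Let $0<\varepsilon\le1$ satisfy $\varepsilon\ge C_0\max(\eta,\bar\eta)$, and run Algorithm 1 with $r=\varepsilon/C_0$. For every $h\in\mathcal H$, initial state and admissible noise:*

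*(i) At every step, $\hat C_j\le C_j^\star\le J_j(\hat{\mathbf u}_j)\le\hat C_j+B_j$. With $\mathcal R^q=\mathcal R^q(\hat{\mathbf u}_j)$,*

$$
B_j\le\varepsilon_{\rm tol}+L_c\Big(2\eta+\operatorname{diam}\mathcal R^{j+N+1}+2\sum_{q=j+1}^{j+N}\operatorname{diam}\mathcal R^q\Big).\tag{5}
$$

*(ii) At all but at most $C\varepsilon^{-(n+\rho-1/2)}$ steps of the infinite trial, the controller applies the first input of $\hat{\mathbf u}_j$, and $\Delta_j\le B_j\le\varepsilon$.*

Bound (1) treats the current state as exact. In that case, and with the intersection in Remark 1, the right side of (5) is at most that of (1) on the same data, plus $\varepsilon_{\rm tol}$.

Part (ii) also gives a convergence rate. Both $B_j$ and $\Delta_j$ are bounded by a constant, so tuning $\varepsilon$ to a given trial length $T$ yields

$$
\frac1T\sum_{j<T}(B_j+\Delta_j)\le C\big(T^{-1/(\kappa+1)}+\eta+\bar\eta\big).
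$$

**Theorem 3 (Matching lower bound).** *Let $n\ge3$. There are constants $C,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, some $L_c$-Lipschitz cost and some initial state have the following property. For every possibly randomized controller that knows the class $\mathcal H$ and receives exact measurements at the integer times, there is $h\in\mathcal H$ with*

$$
\mathbb E\,\big|\{j:\Delta_j>\varepsilon\}\big|\ge C^{-1}\varepsilon^{-(n+\rho-1/2)}.
$$

Theorem 3 does not require the controller to certify anything. Certificates therefore cost only a constant factor in the worst case.

In the hard systems, the state circles a track and is always sampled on the same parts of it. On the other parts, the vector field compares the state and the input with hidden values, and leaves no trace unless all of them agree. A sample taken between the regular ones defeats this mechanism.

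**Theorem 4 (One additional sample).** *Suppose the controller may take one more measurement of the state and its derivative in each period, at a time of its choice and with the same noise bounds. Then, for every $n\ge1$, a modification of Algorithm 1 satisfies Theorem 2 with at most $C\varepsilon^{-n}\log(2/\varepsilon)$ exceptional steps.*

## 6. Conclusion

For $n\ge3$ and small $\varepsilon$ above a constant multiple of the noise level, the minimax number of $\varepsilon$-suboptimal steps under periodic sampling is $\Theta(\varepsilon^{-(n+\rho-1/2)})$. The worst case is over Lipschitz costs and systems in $\mathcal H$, and further side information may lower it. Like (1), our upper bounds concern global solutions of a nonconvex planning problem. Their constants may grow exponentially with the horizon. We do not determine the optimal order for $n\le2$, and we do not claim that Theorem 4 is sharp.

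---

# Supplementary Material

## Proof of Lemma 1

Let $\varphi$ solve $\dot\varphi=h(\varphi,u_i)$ on $[-1,2]$ with $\varphi(0)=x_i$. By the noise bounds and Grönwall's inequality, $p_i$, $x_i^+$ and $p_i^+$ are within $Cr$ of $\dot\varphi(0)$, $\varphi(1)$ and $\dot\varphi(1)$, respectively.

In particular, $|\dot\varphi(0)|\le Cv_i$. The function $\dot\varphi$ is Lipschitz, with $|\ddot\varphi|\le\Lambda|\dot\varphi|$ almost everywhere. Hence $|\dot\varphi|$, $|\ddot\varphi|$ and $|\varphi-x_i|$ are at most $Cv_i$ on $[-1,2]$. Since $|\tau|\le1$ and $v_i\tau^2\le r$, Taylor's formula gives

$$
|\varphi(\tau)-x_i-\tau p_i|\le Cr,\qquad|\varphi(1+\tau)-x_i^+-\tau p_i^+|\le Cr.\tag{6}
$$

Write $D=D_i(z,u)$ and $\gamma(t)=\varphi(\tau+t)$ for $t\in[0,1]$. Then $|\gamma(0)-z|\le Cr+D$. By (3) and (4),

$$
|\dot\gamma-h(\gamma,u)|=|h(\gamma,u_i)-h(\gamma,u)|
\le|h(x_i,u_i)-h(x_i,u)|+Cv_i|\phi(u_i)-\phi(u)|\le C(r+D).
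$$

Grönwall's inequality gives $|\Phi(z,u)-\gamma(1)|\le C(r+D)$. The second estimate in (6) completes the proof. ∎

## Proof of Lemma 2

We have $r\le v_i\le C$. Fix $v=2^lr$ with $l\ge0$, and consider the $N_v$ records with $v/2<v_i\le v$. To each, attach the segment

$$
\mathcal S_i=\{x_i+\tau p_i:0\le\tau\le\sqrt{r/v}\}.
$$

*Each segment meets at least $\frac14\sqrt{v/r}$ cells.* If $v\ge4r$, then $|p_i|\ge v/4$, so the segment has length at least $\sqrt{rv}/4$. If $v<4r$, one cell suffices.

*Each cell meets at most $C(v/r)^\rho$ segments.* Fix a cell and a point $a$ in it. The polynomial map

$$
F(u)=\big(h(a,u),\,v\phi(u)\big)
$$

is an affine function of $\phi(u)$. Where all coordinates of $u$ are nonzero,

$$
\partial\phi_p/\partial u_l=\phi_p(u)\,\alpha^p_l/u_l ,\tag{7}
$$

so the Jacobian of $\phi$ has rank $\rho$ there. By continuity of minors, the Jacobian of $F$ has rank at most $\rho$ everywhere.

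If $\mathcal S_i$ meets the cell, choose $\tau_i\in[0,\sqrt{r/v}]$ with $|x_i+\tau_ip_i-a|\le r$. Then

$$
|x_i-a|\le2\sqrt{rv}\le2v,\qquad|p_i-h(a,u_i)|\le C\sqrt{rv},\qquad|F(u_i)|\le Cv.
$$

Suppose that two such records $i<k$ satisfy $|F(u_i)-F(u_k)|\le r$. Then $|p_i-p_k|\le C\sqrt{rv}$, and hence

$$
|x_k-x_i-(\tau_i-\tau_k)p_i|\le2r+\tau_k|p_i-p_k|\le Cr,\qquad|\tau_i-\tau_k|\le\sqrt{r/v_i}.
$$

Also $v_i|\phi(u_k)-\phi(u_i)|\le r$. By (3) and (4),

$$
|\hat h_i(u_k)-\hat h_i(u_i)|\le Cr+r+\Lambda\cdot2v\cdot r/v\le Cr.
$$

Thus $D_i(x_k,u_k)\le Kr$ for a constant $K$, which we take as the constant in the lemma. This contradicts the hypothesis. The points $F(u_i)$ are therefore more than $r$ apart, and Fact 1 bounds their number by $C(v/r)^\rho$.

All segments lie in a fixed bounded set, which meets at most $Cr^{-n}$ cells. Counting incidences between segments and cells gives

$$
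N_v\le Cr^{-n}(v/r)^{\rho-1/2}.
$$

Since $\rho\ge1$, the sum over dyadic $v\le C$ is geometric and is at most $Cr^{-(n+\rho-1/2)}$. ∎

## Proof of Theorem 1

We show by induction that $|x^q-z^q|\le r_{q-j}$ whenever $z^q$ is defined. This holds for $q=j$. If $z^{q+1}=\hat\Phi(z,u^q)$, then $|x^q-z|\le2r_{q-j}+r$. The map $\Phi(\cdot,u^q)$ is $e^\Lambda$-Lipschitz, so $|x^{q+1}-z^{q+1}|\le r_{q+1-j}$. This proves the inclusions.

If the construction never stops, the first alternative holds. If it stops at $q$, no point of $\mathbb B(z^q,r_{q-j}+r)$ forms a known pair with $u^q$. Executing the plan produces a measurement $\tilde x^q$ in this ball, so the second alternative holds. ∎

## Proof of Theorem 2

(i) Theorem 1 gives $\underline J_j\le J_j\le\overline J_j$ for every plan, which proves the chain of inequalities. Since $c$ is $L_c$-Lipschitz,

$$
B_j-\varepsilon_{\rm tol}\le\overline J_j(\hat{\mathbf u}_j)-\underline J_j(\hat{\mathbf u}_j)\le L_c\sum_{q=j}^{j+N}\big(\operatorname{diam}\mathcal R^q+\operatorname{diam}\mathcal R^{q+1}\big).
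$$

Together with $\operatorname{diam}\mathcal R^j\le2\eta$, this gives (5).

(ii) The ratio $r_{N+1}/r$ is a constant. Take $C_0=1+4L_c(N+1)r_{N+1}/r$. The first alternative of Theorem 1 then implies $B_j\le\varepsilon$. So whenever an excursion begins, the second alternative holds, and the excursion lasts at most $N+2$ steps.

Each excursion supplies a missing calibration measurement or a record. There are at most $C(d+1)r^{-n}$ excursions of the first kind. A record is stored only for a pair that is not known, so Lemma 2 allows at most $Cr^{-\kappa}$ of the second kind. Since $\kappa>n$, excursions occupy at most $C\varepsilon^{-\kappa}$ steps.

At every other step, the first input of $\hat{\mathbf u}_j$ is applied and $\Delta_j\le J_j(\hat{\mathbf u}_j)-C_j^\star\le B_j\le\varepsilon$. ∎

## Proof of Theorem 3

We construct a reference system and order $\varepsilon^{-\kappa}$ alternatives. Each alternative can be detected only by its own test, and each test is suboptimal for the reference system.

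Notation introduced in this proof is local to it. We first fix a small constant $\lambda\le\min\{1/8,1/(\rho+1)\}$. We then take a small $\delta\le\lambda$ proportional to $\varepsilon$, and finally a large integer $P$. Put $\mu=\lambda^3\delta/16$.

### Step 1: Coordinates and cost

Choose $\rho$ monomials with independent exponent vectors. Rescale each affinely to have range $[0,1]$ on $\mathcal U$, and call the resulting map $\omega:\mathcal U\to[0,1]^\rho$. By (7), $\omega(\mathcal U)$ has nonempty interior. It therefore contains a cube $W$ of some side $a\in(0,1]$ on which the first coordinate is at least $a$.

We use coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ and call $s$ the *phase*. All our fields will have the form

$$
(0,1)+H_0(y,s)+\sum_{i=1}^\rho\omega_i(u)H_i(y,s).\tag{8}
$$

Each $H_i$ will be $1$-periodic in $s$, with supremum norm and Lipschitz constant at most $C_*\lambda$. The constant $C_*$ depends only on $n$ and $\rho$.

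To realize these fields in $\mathcal H$, choose a ball $\mathbb B(x_0,3R_0)$ in the interior of $\mathcal X$. Put $Y=n+4$. For an integer $Q\ge2Y+2$, the map

$$
E(y,s)=x_0+R_0\Big(\big(1+\tfrac{y_1}Q\big)\cos\tfrac{2\pi s}Q,\ \big(1+\tfrac{y_1}Q\big)\sin\tfrac{2\pi s}Q,\ \tfrac{y_2}Q,\dots,\tfrac{y_{n-1}}Q\Big)
$$

embeds $\{|y|\le Y+1\}\times\mathbb R/Q\mathbb Z$ in $\mathbb B(x_0,2R_0)$.

It carries $(0,1)$ to a rigid rotation of angular speed $2\pi/Q$. Cut this rotation off smoothly between the radii $2R_0$ and $3R_0$. The result has supremum norm and Lipschitz constant $O(1/Q)$.

Cut each $H_i$ off smoothly between $|y|=Y$ and $|y|=Y+\frac12$, push it forward by $E$, and extend it by zero. The matrix $(Q/R_0)DE$, its inverse and its derivative are bounded uniformly in $Q$. The resulting fields therefore have supremum norm and Lipschitz constant $O(\lambda)$.

Each $\omega_i$ is affine in one monomial, and all these fields vanish near $\partial\mathcal X$. Thus, for a fixed large $Q$ and a fixed small $\lambda$, every field (8) is realized on $|y|\le Y$ by a system in $\mathcal H$.

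For $|y|,|y'|\le Y$ and $|s'-s|\le2$, put $\Theta(E(y,s),E(y',s'))=s'-s$. This is $Q/2\pi$ times the signed angle between the two points about the axis of rotation, so it is well defined and Lipschitz. Extend it to $\mathcal X^2$ and set

$$
c(x,u,x')=c_0\big(\mu\,\omega_1(u)-\Theta(x,x')\big).
$$

The constant $c_0>0$ is chosen so that $c$ is $L_c$-Lipschitz for every $\mu\le1$.

### Step 2: Operations between samples

Divide the phase interval $[\frac12,1]$ into equal *slots*, whose number depends only on $\rho$. For each slot, let $\nu(s)$ increase smoothly from $0$ to $1$, with $\nu'$ supported in the interior of the slot. Outside the slots, use the field $(0,1)$.

Let $w:\mathbb R^{n-1}\to\mathbb R^{n-1}$ and $\chi:\mathbb R^{n-1}\to\mathbb R$ have supremum norms and Lipschitz constants at most $\lambda$. Let $e_1,e_2$ be the first two coordinate vectors. A slot can perform any of the following operations.

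| | Field in the slot | Effect of crossing the slot |
|---|---|---|
| (a) | $\big(\nu'(s)\,w((\mathrm{id}+\nu(s)w)^{-1}(y)),\ 1\big)$ | $y\mapsto y+w(y)$ |
| (b) | $\big(\pm\lambda\nu'(s)\omega_i(u)e_1,\ 1\big)$ | $y\mapsto y\pm\lambda\omega_i(u)e_1$ |
| (c) | $\big(0,\ (1-\nu'(s)\chi(y))^{-1}\big)$ | $y$ is unchanged and time $\chi(y)$ is saved |

In (a), the inverse exists by the contraction principle and is uniformly Lipschitz in $(y,\nu)$. The solutions are $y_0+\nu(s)w(y_0)$. In (c), the crossing time is $\int(1-\nu'\chi)\,ds$, which is the slot length minus $\chi(y)$. For small $\lambda$, any sequence of these operations, repeated periodically, has the form (8).

**Claim A.** *For any $y^*\in\mathbb R^{n-1}$ and $\omega^*\in W$, there is a sequence of operations, of length depending only on $\rho$, that returns $y$ to its initial value and saves a total time $\Gamma(y,u)$. It satisfies $|\Gamma|\le2^\rho\delta$, and:*

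1. *$\Gamma(y,u)=0$ unless $|y-y^*|\le\lambda\delta$ and $\|\omega(u)-\omega^*\|_\infty<2\delta$;*
2. *$\Gamma(y,u)\ge2\mu$ if $|y-y^*|\le\lambda^2\delta/8$ and $\omega(u)=\omega^*$.*

*Proof.* Apply (b) with the plus sign, then (a) with $w(y)=\lambda(\lambda\delta-|y_1-y_1^*-\lambda\omega_i^*|)_+e_2$, then (b) with the minus sign. The result is the shear $y\mapsto y+a_ie_2$, where

$$
a_i=\lambda\big(\lambda\delta-|y_1-y_1^*+\lambda(\omega_i(u)-\omega_i^*)|\big)_+\in[0,\lambda^2\delta].
$$

These shears preserve $y_1$. Hence they commute, and replacing $w$ by $-w$ inverts them.

Let $\chi_0(y)=\lambda(\lambda^2\delta/4-|y-y^*|)_+$. For each $I\subseteq\{1,\dots,\rho\}$ in turn, apply the shears indexed by $I$, apply (c) with $(-1)^{|I|}\chi_0$, and undo the shears. The total time saved is

$$
\Gamma(y,u)=\sum_I(-1)^{|I|}\chi_0\Big(y+\sum_{i\in I}a_ie_2\Big).
$$

If some $a_i$ is zero, the terms cancel in pairs. So $\Gamma\ne0$ requires every $a_i$ to be positive. It also requires a nonzero term, which forces $|y-y^*|\le(\rho+1)\lambda^2\delta\le\lambda\delta$. Positivity of $a_i$ then gives $|\omega_i(u)-\omega_i^*|<2\delta$. This proves part 1.

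Under the hypotheses of part 2, every $a_i$ is at least $\lambda^2\delta/2$. For $I\ne\emptyset$, the argument of $\chi_0$ is then at least $3\lambda^2\delta/8$ from $y^*$, so the term vanishes. Thus $\Gamma=\chi_0(y)\ge\lambda^3\delta/8=2\mu$. ∎

### Step 3: The path of the sampled states

Set

$$
\ell=\sqrt{\delta/\lambda},\qquad\Sigma=\ell\mathbb Z\cap[\tfrac18,\tfrac38],\qquad Z=\delta\mathbb Z^{n-3}\cap[0,1]^{n-3},\qquad T=|\Sigma||Z|.
$$

For $n=3$, the set $Z$ is a single point. The spiral strip

$$
\Pi(\theta,\xi)=\big(1+\delta(\theta+\xi)\big)(\cos2\pi\theta,\sin2\pi\theta),\qquad0\le\theta\le1/\delta,\quad0\le\xi\le\tfrac58,
$$

is smoothly embedded in the plane. Indeed, the Jacobian is nonsingular, and equal images force $\theta-\theta'=\xi'-\xi$ to be an integer, hence zero.

For $\tau\in[0,T]$, put

$$
\theta(\tau)=\delta^{-1}\sin^2(\pi\tau/2),\qquad\xi(\tau)=\frac{\tau}{8T}.
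$$

Call the intervals $[k-1,k]$ *sweeps*. Label them bijectively by the pairs $(\sigma,z)\in\Sigma\times Z$, so that sweeps with the same $\sigma$ are consecutive. Let $T_\sigma$ be the end of the last sweep with phase label $\sigma$.

Choose a smooth path $(s(\tau),z(\tau))$ in $[\frac18,\frac38]\times[0,1]^{n-3}$ that equals the label of the current sweep whenever $\operatorname{dist}(\tau,\mathbb Z)\ge\frac1{10}$. Define

$$
y(\tau)=\big(\Pi(\theta(\tau),\xi(\tau)),\,z(\tau)\big).
$$

Since $\xi'>0$, this is a smoothly embedded arc.

Next we define a change of coordinates for each $\sigma\in\Sigma$. Let $R$ and $e_R$ be the radius and the radial unit vector in the $(y_1,y_2)$-plane. Fix smooth functions $\zeta,\beta$ with values in $[0,1]$ such that:

- $\zeta$ is supported in $(\frac54,\frac74)$ and equals $1$ on $[\frac43,\frac53]$;
- $\beta$ is supported in $(-\frac12,\frac12)$ and equals $1$ near $0$.

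Let $\beta_\sigma$ be the $1$-periodic function equal to $\beta((s-\sigma)/\ell)$ on $[0,1]$. Put

$$
V(y)=\tfrac\delta2\zeta(R)e_R,\qquad\Psi_\sigma(y,s)=\big(y+\beta_\sigma(s)V(y),\,s\big).
$$

For small $\delta$, the map $\Psi_\sigma$ is a diffeomorphism and is the identity for phases in $[\frac12,1]$. Let $y^\sigma(\tau)$ be the $y$-component of $\Psi_\sigma(y(\tau),s(\tau))$.

If $\operatorname{dist}(\tau,\mathbb Z)\le\frac1{10}$, the radius of $y(\tau)$ is within $0.03+\delta$ of $1$ or $2$. Consequently,

$$
V(y(\tau))\ne0\ \Longrightarrow\ (s(\tau),z(\tau))\text{ is the label of the current sweep}.\tag{9}
$$

Thus $y^\sigma=y+V(y)$ on the sweeps with phase label $\sigma$, and $y^\sigma=y$ on the others.

A *station* is a parameter $\tau^*$ with $\theta(\tau^*)\in\delta\mathbb Z\cap[\frac2{5\delta},\frac3{5\delta}]$. Let $I(\tau^*)$ consist of the $\tau$ in the same sweep with $|\theta(\tau)-\theta(\tau^*)|<\delta/2$. These intervals are pairwise disjoint. The number of stations is at least

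$$
C^{-1}T\delta^{-2}\ge C^{-1}\delta^{-1/2}\delta^{-(n-3)}\delta^{-2}=C^{-1}\delta^{-(n-1/2)}.\tag{10}
$$

**Claim B.** *The curve $y^\sigma$ is a smoothly embedded arc on $[0,T_\sigma]$. If $\tau^*$ is a station with phase label $\sigma$, $\tau\le T_\sigma$ and $|y^\sigma(\tau)-y^\sigma(\tau^*)|\le\lambda\delta$, then $\tau\in I(\tau^*)$.*

*Proof.* The planar part of $y^\sigma$ is $\Pi(\theta,\xi^\sigma)$. Here $\xi^\sigma=\xi$ on the earlier sweeps, and

$$
\xi^\sigma=\xi+\tfrac12\zeta\big(1+\delta(\theta+\xi)\big)\le\tfrac58
$$

on those with phase label $\sigma$. For fixed $\theta$ and small $\delta$, this expression is strictly increasing in $\xi$ and is at least $\xi$.

The sweeps with label $\sigma$ come last in $[0,T_\sigma]$. So $\tau<\tau'\le T_\sigma$ and $\theta(\tau)=\theta(\tau')$ imply $\xi^\sigma(\tau)<\xi^\sigma(\tau')$, which proves injectivity. The derivative of $\theta$ vanishes only at integers, where $\xi^\sigma$ has derivative $1/(8T)$. The curve is therefore also immersed.

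For the second assertion, use a star for values at $\tau^*$. Comparing radii and angles, and using that the radii are at least $1$, gives

$$
|\theta+\xi^\sigma-\theta^*-\xi^{\sigma*}|\le\lambda,\qquad\operatorname{dist}(\theta-\theta^*,\mathbb Z)\le\lambda\delta/4.
$$

The first inequality gives $|\theta-\theta^*|\le\frac58+\lambda\le\frac34$. The second then gives $|\theta-\theta^*|\le\lambda\delta/4$.

At a station $\zeta=1$, so $\xi^{\sigma*}\ge\frac12$. Hence $\xi^\sigma\ge\frac12-2\lambda>\frac18\ge\xi$. It follows that the sweep of $\tau$ has phase label $\sigma$ and that $V(y(\tau))\neq0$. By (9), $z(\tau)\in Z$ is the other label of this sweep. Since $|z(\tau)-z(\tau^*)|<\delta$, the two sweeps coincide. ∎

### Step 4: The systems

Let $\gamma$ be one of the finitely many embedded arcs $y|_{[0,T]}$ and $y^\sigma|_{[0,T_\sigma]}$. By compactness, $|\gamma(\tau)-\gamma(\tau')|\ge c_\gamma|\tau-\tau'|$ for some $c_\gamma>0$. Put $\tau_j=j/P$. Whenever $\tau_j$ and $\tau_{j+1}$ lie in the domain of $\gamma$, define

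$$
w_\gamma(\gamma(\tau_j))=\gamma(\tau_{j+1})-\gamma(\tau_j),\qquad\chi_\gamma(\gamma(\tau_j))=s(\tau_{j+1})-s(\tau_j).
$$

For fixed $\delta$, these values are $O(1/P)$. The values at $j$ and $j'$ differ by $O(|\tau_j-\tau_{j'}|/P)$, so the Lipschitz constants are also $O(1/P)$. For large $P$, both functions extend to $\mathbb R^{n-1}$ with supremum norms and Lipschitz constants at most $\delta$.

The *reference system* takes $\gamma=y$. It performs (c) with $\chi_\gamma$ and then (a) with $w_\gamma$.

Let $\Omega\subset W$ be a grid of spacing $4\delta$ with $|\Omega|\ge(a/4\delta)^\rho$. There is one *alternative* for each pair $(\tau^*,\omega^*)$ of a station and a point of $\Omega$. By (10), their number $S$ satisfies

$$
S\ge C^{-1}\delta^{-(n+\rho-1/2)}.
$$

To define an alternative, let $\sigma$ be the phase label of $\tau^*$ and take $\gamma=y^\sigma$. Perform the operations of Claim A with $y^*=y^\sigma(\tau^*)$, then (c) with $\chi_\gamma$, then (a) with $w_\gamma$. Finally, pull this field back by $\Psi_\sigma$.

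The pullback leaves the slots unchanged. Outside them, it replaces $(0,1)$ by

$$
\Big(-\beta_\sigma'(s)\big(\mathrm{Id}+\beta_\sigma(s)DV(y)\big)^{-1}V(y),\ 1\Big).\tag{11}
$$

The field $V$ and its first two derivatives are $O(\delta)$. The first component of (11) thus has size $O(\delta/\ell)=O(\lambda)$ and Lipschitz constant $O(\delta/\ell^2)=O(\lambda)$. Hence every alternative has the form (8).

Write $(\bar y,s)=\Psi_\sigma(y,s)$ for an alternative. For the reference system, write $\bar y=y$ and $\Gamma=0$. In both cases, the time-one map is

$$
(\bar y,s)\mapsto\big(\bar y+w_\gamma(\bar y),\ s+1+\chi_\gamma(\bar y)+\Gamma(\bar y,u)\big),\tag{12}
$$

provided the two phases displayed lie in $(0,\frac12)$ modulo $1$.

Start from any state $(y(\tau_j),j+s(\tau_j))$. In each period, $\bar y$ and the phase modulo $1$ change by $O(\delta)$, and intermediate displacements of $y$ are $O(\lambda)$. For small $\lambda$ and $\delta$, every plan therefore keeps $|y|\le Y$ and obeys (12) for all its $N+1$ periods.

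In (12), the evolution of $\bar y$ does not depend on the inputs. Each input therefore affects only the cost of its own stage. At such a state,

$$
\Delta_j=c_0\max_{u\in\mathcal U}\big[\Gamma(\bar y^j,u)-\mu\omega_1(u)\big]-c_0\big[\Gamma(\bar y^j,u^j)-\mu\omega_1(u^j)\big].\tag{13}
$$

### Step 5: Counting suboptimal steps

Choose $\delta$ so that $\varepsilon=c_0\mu a/4$, and start all systems at $(y(0),s(0))$. Increase $P$ so that each station $\tau^*$, with phase label $\sigma$, has at least $S$ indices $j<PT_\sigma$ satisfying

$$
|y^\sigma(\tau_j)-y^\sigma(\tau^*)|\le\lambda^2\delta/8.\tag{14}
$$

For the reference system and $j<PT$, the sampled state is $(y(\tau_j),j+s(\tau_j))$ and the sampled derivative is $(0,1)$, whatever the inputs.

Say that step $j$ *tests* $(\tau^*,\omega^*)$ if $\tau_j\in I(\tau^*)$ and $\|\omega(u^j)-\omega^*\|_\infty<2\delta$. Each step tests at most one alternative. For $\delta\le a/4$, equation (13) shows that every test made on the reference system has

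$$
\Delta_j=c_0\mu\,\omega_1(u^j)\ge c_0\mu a/2>\varepsilon .
$$

Fix the random seed of the controller, and suppose that its run on the reference system never tests $(\tau^*,\omega^*)$. We claim that its run on this alternative has the same observations and inputs for all $j<PT_\sigma$.

Assume agreement up to and including the state at step $j$. The inputs at step $j$ then agree. By (9), either $V(y(\tau_j))=0$ or $s(\tau_j)\in\Sigma$, and $\beta_\sigma'$ vanishes on $\Sigma$. Hence (11) equals $(0,1)$, so the measured derivatives agree. Moreover, $\bar y^j=y^\sigma(\tau_j)$. Since step $j$ does not test this alternative, Claims A and B give $\Gamma(\bar y^j,u^j)=0$. By (12), the next states agree. This proves the claim.

On this run, Claim A and (13) give

$$
\Delta_j\ge c_0(2\mu-\mu)>\varepsilon
$$

at each of the at least $S$ indices satisfying (14).

If every alternative is tested with probability at least $\frac12$ on the reference system, then that system has at least $S/2$ steps with $\Delta_j>\varepsilon$ in expectation. Otherwise, some alternative is untested with probability greater than $\frac12$, and it has at least $S/2$ such steps in expectation. Since $\delta$ is a constant multiple of $\varepsilon$, we have $S/2\ge C^{-1}\varepsilon^{-\kappa}$. ∎

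## Proof of Theorem 4

Write $h(x,u)=G(x)\psi(u)$. Each cell now stores a basis $\beta_0,\dots,\beta_d$ of $\mathbb R^{d+1}$ and labels $p_0,\dots,p_d\in\mathbb R^n$. Initially, the basis is $r$ times the standard basis and the labels are zero.

Call $(z,u)$ *known* if $\psi(u)=\sum_l\lambda_l\beta_l$ with all $|\lambda_l|\le2$, in the basis of the cell of $z$. If an excursion ends with a measurement $(\tilde x,u,\tilde p)$ at a pair that is not known, choose $l$ with $|\lambda_l|>2$ and replace $(\beta_l,p_l)$ by $(\psi(u),\tilde p)$.

Each replacement more than doubles the absolute determinant of the basis, which starts at $r^{d+1}$ and never exceeds $C$. There are therefore at most $Cr^{-n}\log(2/r)$ replacements in the trial.

Every entry, initial or measured, satisfies $|G(z)\beta_l-p_l|\le Cr$ throughout its cell. At a known pair, $\hat h(z,u)=\sum_l\lambda_lp_l$ is thus within $Cr$ of $h(z,u)$. Let $\mathcal K_u=\{z:(z,u)\text{ is known}\}$. If this set is nonempty, define a Lipschitz field componentwise by

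$$
\bar h_k(z,u)=\inf_{z'\in\mathcal K_u}\big(\hat h_k(z',u)+\Lambda|z-z'|\big).
$$

Since $h$ is $\Lambda$-Lipschitz,

$$
|\bar h(z,u)-h(z,u)|\le C_2\big(r+\operatorname{dist}(z,\mathcal K_u)\big).
$$

Given a plan, let $u(t)$ be its right-continuous input signal and put $r(t)=re^{(\Lambda+4C_2)(t-j)}$. Integrate $\dot z=\bar h(z,u(t))$ from $z(j)=\tilde x^j$. Stop at the first $t^*\in[j,j+N+1)$, if any, with

$$
\operatorname{dist}\big(z(t^*),\mathcal K_{u(t^*)}\big)\ge3r(t^*).
$$

The distance to the empty set is taken to be infinite. If this condition ever holds, it has a first time, because it is a closed condition on each interval $[q,q+1)$.

Before stopping, we have almost everywhere

$$
\tfrac{d}{dt}|z-x|\le\Lambda|z-x|+4C_2r(t).
$$

Hence $|z(t)-x(t)|\le r(t)$ up to and including the stopping time. For $q>j$, put $\mathcal R^q(\mathbf u)=\mathcal X\cap\mathbb B(z(q),r(q))$ if the integration reaches $q$, and $\mathcal R^q(\mathbf u)=\mathcal X$ otherwise. Keep $\mathcal R^j(\mathbf u)$ as before.

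If the integration does not stop, all these sets have diameter at most $Cr$. If it stops, executing the plan and sampling at $t^*$ gives a measured state within $2r(t^*)$ of $z(t^*)$. This state is outside $\mathcal K_{u(t^*)}$, so the measurement causes a replacement.

Modify Algorithm 1 so that an excursion follows the plan through the period containing $t^*$ and takes this sample. As in the proof of Theorem 2, part (i) holds. For $r=\varepsilon/C_0$ with $C_0$ large enough, $B_j>\varepsilon$ forces the integration to stop. Each excursion then lasts at most $N+1$ steps and causes a replacement. Excursions therefore occupy at most $C\varepsilon^{-n}\log(2/\varepsilon)$ steps, and $\Delta_j\le B_j\le\varepsilon$ at all other steps. ∎
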